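\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\mathrm E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{{\mathrm{Pr}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Two-sided Gaussian bounds on the time of convergence for birth-death processes with periodic intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a finite birth-death process whose intensities are $T$-periodic and have positive means, we locate the moment at which the total variation distance from the limiting regime falls to $\eps$. For every initial state and every $\eps\in(0,1)$, this moment equals $a+\sigma q$ with an error of at most $C(T+1/\beta)(1+q^2)$. Here $q$ is the normal quantile of order $1-\eps$, $\beta$ is the decay parameter, $a$ and $\sigma$ are the mean and the standard deviation of one passage time, and $C$ is an absolute constant. The proof rests on an exact law: for the process observed once per period, the passage time over a level from any initial state is distributed as a sum of independent Bernoulli and zero-modified geometric variables. Constant intensities, countable queueing models with suitable weights, and absorption in zero are also treated.
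\end{abstract}

\begin{keyword}
inhomogeneous birth-death processes \sep periodic intensities \sep mixing time \sep passage times \sep total positivity

\MSC[2020] 60J27 \sep 60J28 \sep 60K25 \sep 15B48
\end{keyword}

\end{frontmatter}

\section{Introduction}

Calculations for a Markov model with periodic intensities are usually made in its limiting periodic regime. To justify this one has to know two things:

(i) At what exponential rate $\beta$ is the initial state forgotten?

(ii) At what moment $t_x(\eps)$ does the process started from the state $x$ come within $\eps$ of the limiting regime in total variation?

Zeifman and Korolev (2015) give the second question as the first motivation for their two-sided bounds in weighted norms. These bounds, like the earlier ones in (Zeifman et al, 2006), are well suited to (i). However, the passage from a weighted norm to total variation costs a factor that may be exponentially large in the number of states, and then even the leading term of $t_x(\eps)$ is lost.

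For birth-death processes with constant intensities more is known. Ding, Lubetzky and Peres (2010) found the worst-case time $t(\eps)$ up to an error of order $\sqrt{t(1/4)/\beta}$. Chen and Saloff-Coste (2015) expressed the cutoff time and window through the means and variances of hitting times; see also (Basu et al, 2017). For separation distance from an end point, the shape of the transition was studied in (Diaconis and Saloff-Coste, 2006). All these works use reversibility, which a periodic process generally lacks. Without reversibility, Pedrotti and Salez (2026) bound the width of the window by means of a non-equilibrium Poincar\'e constant. For general chains the transition can have any shape (Teyssier, 2025).

In this paper we answer (ii) for all finite birth-death processes whose intensities are $T$-periodic and have positive means. We prove that
\begin{equation}
\bigl|t_x(\eps)-a-\sigma q\bigr|\le C\Bigl(T+\frac1\beta\Bigr)(1+q^2),\qquad q=\Phi^{-1}(1-\eps), \label{101}
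\end{equation}
for every $x$ and every $\eps\in(0,1)$. Here $\Phi$ is the standard normal distribution function, and $C$ is an absolute constant, which we do not compute. The numbers $a$ and $\sigma^2$ are the mean and variance of the passage time from $x$ over a level that does not depend on $\eps$. This level is generally not the median. It cuts off a limiting probability of order $(T+1/\beta)/\sigma$ when that ratio is small.

For fixed $\eps$ the error in (\ref{101}) is a bounded number of periods and relaxation times, however wide the window is. The bound also covers both tails, since $1+q^2$ is of order $|\log(\eps(1-\eps))|$. To our knowledge, (\ref{101}) is new even for constant intensities, where $a$ and $\sigma$ are explicit.

The main tool is an exact description of passage times. For constant intensities, the passage time from an end point is a sum of independent exponential variables (Karlin and McGregor, 1959; Keilson, 1971; Fill, 2009), and interior initial states were studied by Yamazato (1988). For totally positive kernels, the passage time from an end point has a P\'olya frequency distribution (Karlin, 1964; Assaf et al, 1985). We obtain a decomposition into independent summands from every initial state, for any totally nonnegative transition matrix under which the level is reached almost surely.

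Notation and an $l_2$ estimate are collected in Section 2. Passage times are studied in Section 3, and (\ref{101}) is proved in Section 4. Sections 5--7 deal with particular classes of processes. The last of them also shows that the bound fails if catastrophes are allowed or if the term $T$ is omitted.

\section{Preliminaries}

Let $X(t)$, $t\ge0$, be a birth-death process (BDP) on $\{0,\dots,S\}$ with birth intensities $\lambda_k(t)$, $0\le k<S$, and death intensities $\mu_k(t)$, $0<k\le S$. Put $\lambda_S=\mu_0=0$. The intensities are nonnegative, locally integrable and $T$-periodic. Except in Section 7, each of them has a positive mean over the period.

The chain $Y_n=X(nT)$ is homogeneous, and its transition matrix $P$ is irreducible with a positive diagonal. Let $\pi$ be its stationary distribution and $F(y)=\pi[0,y]$. Let $m$ be the smallest state with $F(m)\ge1/2$, so that $\pi[m,S]\ge1/2$ as well. The distribution $\pi(t)$ of $X(t)$ under the initial distribution $\pi$ is the {\bf limiting regime}. Put
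$$\Delta_x(t)=\frac12\sum_y\bigl|\Prob_x\{X(t)=y\}-\pi_y(t)\bigr|,\quad t_x(\eps)=\min\{t\ge0:\Delta_x(t)\le\eps\}.$$
The function $\Delta_x$ is continuous and nonincreasing.

The {\bf decay parameter} $\beta$ is defined by letting $e^{-\beta T}$ be the largest modulus of an eigenvalue of $P$ other than 1. Only a lower bound on $\beta$ will be needed. By Theorem 1 of (Zeifman and Korolev, 2015), any positive weights $d_k$ give
\begin{equation}
\beta\ge\frac1T\int_0^T\min_{1\le k\le S}\alpha_k(t)\,dt,\quad
\alpha_k=\lambda_{k-1}+\mu_k-\frac{d_{k+1}}{d_k}\lambda_k-\frac{d_{k-1}}{d_k}\mu_{k-1}. \label{201}
\end{equation}
We fix a number $\tau\ge T+1/\beta$. Up to the end of Section 4 the period is the unit of time, so $T=1$. Theorem 2 is invariant under a change of this unit.

The letters $c,C,C_1,\dots$ denote positive absolute constants. We write $\Psi=1-\Phi$ and $\varphi=\Phi'$. The ratio $\varphi(v)/\Psi(v)$ is at most $1+\max(v,0)$ for all $v$, and at least $c(1+|v|)$ for $v\ge-1$.

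A matrix is {\bf totally nonnegative} (TN) if all its minors are nonnegative, and {\bf strictly totally positive} (STP) if they are all positive. For a real vector $v$, let $s^-(v)$ be the number of its sign changes after the zeros are deleted. Let $s^+(v)$ be the largest number of sign changes obtainable by giving signs to the zeros. We use three classical facts about rectangular matrices (Pinkus, 2010, Chapters 2 and 3):

\smallskip
\noindent (T1) if $A$ is TN, then $s^-(Av)\le s^-(v)$;

\noindent (T2) if $A$ is STP and $Av\ne0$, then $s^+(Av)\le s^-(v)$;

\noindent (T3) every TN matrix is a limit of STP matrices.
\smallskip

The matrix $P$ is TN (Karlin and McGregor, 1959; Schwarz, 1970). Indeed, approximate the intensities in $L_1$ by step functions and apply the Lie product formula. This represents $P$ as a limit of products of nonnegative bidiagonal matrices.

Let $\langle f,g\rangle=\sum_y\pi_yf(y)g(y)$, and let $\|\cdot\|$ denote the corresponding norm and operator norm. The adjoint $P^*$ is also stochastic and TN. Hence $P$ and $P^*$ are {\bf monotone}, that is, they preserve nondecreasing functions. For $r\ge1$, let $K_r$ be the restriction of $P$ to $\{0,\dots,r-1\}$.

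\begin{lemma}
For all $k\ge0$ and all states $y$,
\begin{align}
\Prob_j\{Y_k\le y\}-F(y)&\le\sqrt{F(y)/F(r)}\;e^{-k/(2\tau)}, && j\ge r, \label{202}\\
F(y)-\Prob_j\{Y_k\le y\}&\le e^{-k/(2\tau)}, && j\le m, \label{203}\\
\|K_r\|&\le\rho:=1-\frac1{6\tau}, && 1\le r\le m. \label{204}
\end{align}
\end{lemma}

{\bf Proof.} Let $s$ be the norm of $P$ on functions of mean zero. We first show that $s^2\le e^{-\beta}$, by a comparison of the kind used in (Fill and Kahn, 2013). For nondecreasing $h,g$ we have
$$\langle P^*h,g\rangle\le\langle h,g\rangle.$$
Indeed, for indicators of upper intervals $U,V$ the left side is at most $\min(\pi(U),\pi(V))$, which is the right side, and for constants there is equality.

In the coordinates $f(y)-f(y-1)$, the nondecreasing functions of mean zero form the nonnegative orthant. By the Perron--Frobenius theorem there are nonzero functions $f,g$ of this kind with $P^*Pf=s^2f$ and $P^*g=e^{-\beta}g$. Then
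$$s^2\langle f,g\rangle=\langle P^*Pf,g\rangle\le\langle Pf,g\rangle=e^{-\beta}\langle f,g\rangle.$$
Two nonconstant nondecreasing functions have positive covariance. Hence $s\le e^{-\beta/2}\le e^{-1/(2\tau)}$.

If $Y_0$ has the distribution $\pi(\cdot\,|\,I)$, the Cauchy--Schwarz inequality now gives
$$|\Prob\{Y_k\le y\}-F(y)|\le\sqrt{F(y)(1-F(y))/\pi(I)}\;s^k.$$
Taking $I=[0,r]$ and $I=[m,S]$ and using monotonicity, we obtain (\ref{202}) and (\ref{203}).

Finally, let $f,g$ have norm one and vanish outside $[0,r-1]$. Their means $\bar f,\bar g$ satisfy $b:=(\bar f^2+\bar g^2)/2\le F(r-1)\le1/2$. Therefore
$$\langle f,Pg\rangle\le\bar f\bar g+s\|f-\bar f\|\,\|g-\bar g\|\le b+s(1-b)\le\frac{1+e^{-1/(2\tau)}}2.$$
The last expression is at most $\rho$, since $\tau\ge1$. \hfill$\Box$

\section{Passage times}

Let $H_r=\min\{nT:\ n\ge0,\ X(nT)\ge r\}$; recall that $T=1$. The chain $Y_n$ can jump over many states at once, so $H_r$ does not split into independent passages between neighbouring states. Nevertheless, its distribution factorizes.

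\begin{theorem}
Let $Y_n$ be a Markov chain on $\{0,\dots,S\}$ with a TN transition matrix. Let $Y_0=x<r\le S$, and let the spectral radius of $K_r$ be less than one. Then the eigenvalues $\theta_1\ge\dots\ge\theta_r$ of $K_r$ are real and nonnegative, and
\begin{equation}
H_r\stackrel{d}{=}1+\sum_{i=1}^{r-x-1}B_i+\sum_{j=1}^rB_j'G_j. \label{301}
\end{equation}
All variables on the right are independent. The $B_i$ and $B_j'$ are Bernoulli variables, the $G_j$ take values in $\{1,2,\dots\}$, and
$$\Prob\{G_j>k\}=\theta_j^k,\qquad \Prob\{B_j'=1\}\le\theta_j,$$
with equality in the last relation for $j>x$.
\end{theorem}

{\bf Proof.} Put $K=K_r$ and $b_i=\sum_{y\ge r}P_{iy}$ for $i<r$. The matrix $A=[K\,|\,b]$, with rows $0,\dots,r-1$ and columns $0,\dots,r$, is TN by linearity of minors in the last column. Define the polynomials
$$N_r(z)=\det(I-zK),\qquad (N_0(z),\dots,N_{r-1}(z))^\top=z\,{\rm adj}(I-zK)\,b.$$
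Conditioning on the first step gives $\E_xz^{H_r}=N_x(z)/N_r(z)$. We study the zeros of these polynomials, assuming at first that $A$ is an arbitrary STP matrix.

The vector $v=(N_0(z),\dots,N_r(z))^\top$ satisfies
\begin{equation}
zAv=v',\qquad v':=(v_0,\dots,v_{r-1})^\top. \label{302}
\end{equation}
Let $J=[I\,|\,0]$, and let a superscript $(j)$ denote deletion of column $j$. By Cramer's rule, $N_j(z)=(-1)^{r-j}\det(J-zA)^{(j)}$. We need four properties.

(a) The polynomial $N_j$ has degree $r$ and leading coefficient $(-1)^j\det A^{(j)}$. Thus the entries of $v$ alternate in sign for large real $|z|$.

(b) As $z\to0$, we have $N_j(z)=b_jz+O(z^2)$ for $j<r$, and $N_r(z)\to1$.

(c) We have $N_r(z)>0$ for $z\le0$, and $N_0(z)>0$ for $z>0$. The first claim follows by expansion in principal minors. For the second, write $N_0=\det(zA^{(0)}-J^{(0)})$. The ones of $J^{(0)}$ lie on the first subdiagonal, so in the Laplace expansion the sign of each entry $-1$ cancels the sign of its position. Hence
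$$N_0(z)=\sum_{U\subseteq\{1,\dots,r-1\}}z^{r-|U|}\det A\bigl[\{0,\dots,r-1\}\setminus U,\ \{1,\dots,r\}\setminus U\bigr],$$
and every term is positive for $z>0$.

(d) For real $z\ne0$, no two consecutive entries of $v$ vanish, and $v_j=0$ with $0<j<r$ implies $v_{j-1}v_{j+1}<0$. To see this, note that $v\ne0$ by (c). Also $v'\ne0$, since otherwise (\ref{302}) would give $zv_rb=0$. By (T2) and (\ref{302}),
$$s^+(v)\le s^+(v')+1\le s^-(v)+1.$$
But two consecutive zeros, or a zero between entries of equal sign, would give $s^+(v)\ge s^-(v)+2$.

Property (d) allows us to count zeros as for a Sturm sequence. Put $V_{ij}(z)=s^-(N_i(z),\dots,N_j(z))$. On each open half-axis, $V_{ij}$ is locally constant away from the zeros of $N_i$ and $N_j$. It changes by at most one across a point at which only one of these two polynomials vanishes.

As $z$ runs from $0+$ to $+\infty$, the number $V_{0j}$ goes from $0$ to $j$, while $N_0$ does not vanish. So $N_j$ has at least $j$ distinct positive zeros. As $z$ runs from $0-$ to $-\infty$, the number $V_{xr}$ goes from $1$ to $r-x$, while $N_r$ does not vanish. So $N_x$ has at least $r-x-1$ negative zeros. Since $N_x(0)=0$, this accounts for all zeros of $N_x$ and of $N_r$.

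It follows that $V_{0x}$ and $V_{0r}$ increase by exactly one at each positive zero of $N_x$ and $N_r$, respectively. Thus, away from these zeros, they count the zeros in $(0,z)$. Write the positive zeros of $N_x$ as $1/\nu_1<\dots<1/\nu_x$ and those of $N_r$ as $1/\theta_1<\dots<1/\theta_r$. The inequality $V_{0x}\le V_{0r}$ gives $\nu_j\le\theta_j$. Put $\nu_j=0$ for $j>x$. If $\theta_1<1$, we conclude that
\begin{equation}
\frac{N_x(z)/N_r(z)}{N_x(1)/N_r(1)}=z\prod_{i=1}^{r-x-1}(1-p_i+p_iz)\prod_{j=1}^r\frac{(1-\theta_j)(1-\nu_jz)}{(1-\nu_j)(1-\theta_jz)}, \label{303}
\end{equation}
where $0\le p_i\le1$ and $0\le\nu_j\le\theta_j$.

For the original matrix $A$, take STP approximations by (T3). Their eigenvalues $\theta_j$ converge to those of $K$, and the other parameters converge along a subsequence. So (\ref{303}) holds for $A$, and its left side is now $\E_xz^{H_r}$. The $j$th factor of the last product is the generating function of $B_j'G_j$ with
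$$\Prob\{B_j'=1\}=\frac{\theta_j-\nu_j}{1-\nu_j}\le\theta_j.$$
This proves (\ref{301}). \hfill$\Box$

\begin{remark}
For $x=0$, a factorization into Bernoulli and geometric laws can also be obtained by combining {\rm(Karlin, 1964)} with the description of P\'olya frequency sequences in {\rm(Aissen et al, 1951)}. For $x>0$ the distribution need not even be log-concave, and that route is not available.
\end{remark}

We next derive a quantile inequality of the type introduced in (Koml\'os et al, 1975). Let $W$ be a finite sum of independent centred variables $\xi_i$ with $\sigma^2=\E W^2>0$ and
\begin{equation}
\E|\xi_i|^k\le\tfrac12k!\,M^{k-2}\,\E\xi_i^2,\qquad k\ge3. \label{304}
\end{equation}
Bernstein's inequality (Boucheron et al, 2013, Theorem 2.10) states that
\begin{equation}
\Prob\{W\ge\sigma\sqrt{2v}+Mv\}\le e^{-v},\qquad v>0. \label{305}
\end{equation}
The Cram\'er-type theorem in (Saulis and Statulevi\v cius, 1991, Theorem 3.1 and Lemma 2.3) gives
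\begin{equation}
\Bigl|\log\frac{\Prob\{W>\sigma v\}}{\Psi(v)}\Bigr|\le C(1+v^3)\frac M\sigma
\quad\mbox{if } v\ge0,\ (1+v)\frac M\sigma\le c. \label{306}
\end{equation}

\begin{lemma}
Under the assumptions of Theorem 1, put $a=\E_xH_r$, $\sigma^2=\Var_xH_r$ and $g=1/(1-\theta_1)$. Let $Q(u)=\min\{h:\Prob_x\{H_r\le h\}\ge\Phi(u)\}$. Then $\sigma^2\le2ga$, and
\begin{equation}
|Q(u)-a-\sigma u|\le Cg(1+u^2)\quad\mbox{for all real } u. \label{307}
\end{equation}
\end{lemma}

{\bf Proof.} Let $\zeta=B_j'G_j$, $p=\Prob\{B_j'=1\}$ and $g_j=1/(1-\theta_j)\le g$. Then
$$\E\zeta=pg_j,\qquad \Var\zeta=pg_j^2(1+\theta_j-p)\in[pg_j^2,\,2pg_j^2].$$
Also $\E G_j^k\le\E\,G_j(G_j+1)\cdots(G_j+k-1)=k!\,g_j^k$. Therefore
$$\E|\zeta-\E\zeta|^k\le2\E\zeta^k\le2k!\,g^{k-2}\Var\zeta.$$
So $\Var\zeta\le2g\E\zeta$, and $\zeta-\E\zeta$ satisfies (\ref{304}) with $M=4g$. Both conclusions clearly hold for the $B_i$ too. Hence $\sigma^2\le2ga$. The case $\sigma=0$ of (\ref{307}) is trivial. Otherwise (\ref{305}) and (\ref{306}) apply to $W=\pm(H_r-a)$. Put $\delta=M/\sigma$.

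By the lower bound on $\varphi/\Psi$, the error in (\ref{306}) is absorbed by shifting $v$ by a multiple of $\delta(1+v^2)$. Using both signs of $W$, we get
$$\bigl|\Phi^{-1}(\Prob_x\{H_r\le a+\sigma v\})-v\bigr|\le C_1\delta(1+v^2)\quad\mbox{if }(1+|v|)\delta\le c_1.$$
Suppose that $(1+|u|)\delta\le c_2$, with $c_2$ small enough. Then the points $v=u\pm9C_1\delta(1+u^2)$ lie in this range and satisfy $1+v^2\le8(1+u^2)$. So $(Q(u)-a)/\sigma$ lies between them, which proves (\ref{307}) in this case.

If $(1+|u|)\delta>c_2$, apply (\ref{305}) with $v=C_2(1+u^2)$, where $C_2$ is such that $e^{-v}<\Psi(|u|)$. This gives $|Q(u)-a|\le\sigma\sqrt{2v}+Mv$. Since $\sigma<M(1+|u|)/c_2$, we again obtain (\ref{307}). \hfill$\Box$

\section{General bounds}

Let the initial state satisfy $x\le m$. For $x\le r\le m$ put
$$a_r=\E_xH_r,\qquad \sigma_r^2=\Var_xH_r,\qquad \eta_r=\frac{\tau}{\sigma_r+2\tau}.$$
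These quantities are found from two linear systems. Namely, the vectors of first and second moments of $H_r$ are $h=(I-K_r)^{-1}{\bf 1}$ and $(I-K_r)^{-1}(2h-{\bf 1})$.

Initial states $x\ge m$ are covered by reversing the order of the states. Then $m\le r\le x$, the variable $H_r$ is the passage time into $[0,r]$, and $F(r)$, $F(r-1)$ are replaced by $\pi[r,S]$, $\pi[r+1,S]$.

\begin{theorem}
Let $X(t)$ be a finite BDP whose intensities are $T$-periodic and have positive means. Let $\tau\ge T+1/\beta$, $0<\eps<1$ and $q=\Phi^{-1}(1-\eps)$.

\noindent{\rm(a)} Let $x\le r\le m$, and let $L\ge1$ be such that
\begin{equation}
F(r)\ge\eta_r/L\qquad\mbox{and, if } r>x,\quad F(r-1)\le L\eta_r. \label{401}
\end{equation}
Then, with an absolute constant $C$,
\begin{equation}
|t_x(\eps)-a_r-\sigma_rq|\le C\tau(1+q^2+\log L). \label{402}
\end{equation}

\noindent{\rm(b)} For every $x\le m$, the smallest $r\ge x$ with $F(r)\ge\eta_r$ is at most $m$ and satisfies {\rm(\ref{401})} with $L=6$.

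\noindent{\rm(c)} Let $(a',\sigma')$ and $(a'',\sigma'')$ be the parameters given by {\rm(b)} for the initial states $0$ and $S$. Then $t(\eps)=\max_xt_x(\eps)$ satisfies
\begin{equation}
|t(\eps)-\max(a'+\sigma'q,\ a''+\sigma''q)|\le C\tau(1+q^2). \label{403}
\end{equation}
\end{theorem}

{\bf Proof.} In part (a) we omit the index $r$ and put
$$w=\sigma+2\tau=\tau/\eta,\qquad \kappa=1+q^2+\log L,\qquad \gamma=\eta e^{-q^2-2}.$$
It suffices to prove (\ref{402}) with $w$ in place of $\sigma$. We have $\eta\le1/2$, and $\varphi(u)>2e^{-q^2-2}$ for $|u-q|\le1/2$. Hence
\begin{equation}
\Psi(q+\eta)+2\gamma<\eps<\Psi(q-\eta)-2\gamma. \label{404}
\end{equation}
By (\ref{204}), Lemma 2 applies with $g\le6\tau$. Thus $\sigma^2\le12\tau a$, and
\begin{equation}
|Q(u)-a-wu|\le C_1\tau(1+q^2)\quad\mbox{for }|u-q|\le2. \label{405}
\end{equation}
If $r=x$, then $H=0$ and these two relations hold with $Q=0$. In either case $H$ is distributed as $Q(Z)$, where $Z$ is standard normal.

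{\it Lower bound.} For $r=x$ there is nothing to prove. Otherwise take $k=\lceil6\tau(q^2+2+\log L)\rceil$. By (\ref{204}) and (\ref{401}),
$$\Prob_\pi\{H>k\}\le F(r-1)\rho^k\le\gamma.$$
The event $H>n+k$ implies that $Y_n,\dots,Y_{n+k}<r$. Therefore
$$\Delta_x(n)\ge\Prob_x\{H>n+k\}-\Prob_\pi\{H>k\}.$$
If $n+k<Q(q-\eta)$, the right side is at least $\Psi(q-\eta)-\gamma>\eps$. So $t_x(\eps)\ge Q(q-\eta)-k-1$, and (\ref{405}) gives the required lower bound.

{\it Upper bound.} Let $n\ge a+wq+C_2\tau\kappa$ be an integer, where $C_2$ is a sufficiently large absolute constant. From $\sigma^2\le12\tau a$ we get $a\ge w^2/(24\tau)-\tau$. Also $w(|q|+2)\le w^2/(24\tau)+6\tau(|q|+2)^2$. Hence $n\ge2w+2\tau(q^2+2)$. In particular $n>0$, and
\begin{equation}
e^{-n/(2\tau)}\le e^{-1/\eta}e^{-q^2-2}\le\gamma. \label{406}
\end{equation}

Put $R_x(y)=\Prob_x\{Y_n\le y\}-F(y)$. The difference between the point mass at $x$ and $\pi$ has at most two sign changes. By (T1), the same is true after $n$ steps. Hence the total variation distance is attained on an interval of states. Since $R_x(-1)=R_x(S)=0$, relations (\ref{203}) and (\ref{406}) give
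\begin{equation}
\Delta_x(n)\le\max_yR_x(y)-\min_yR_x(y)\le\max_yR_x(y)+\gamma. \label{407}
\end{equation}

Fix $y$ and put $f=F(y)$. By the strong Markov property at $H$, together with (\ref{202}) and (\ref{401}), we have $R_x(y)\le\E\psi(Q(Z))$, where
$$\psi(h)=\begin{cases}1-f,& h>n,\\ \min\bigl(1-f,\ \sqrt{Lf/\eta}\;e^{-(n-h)/(2\tau)}\bigr),& h\le n.\end{cases}$$
The factor $\sqrt{f/\eta}$ may be large. We compensate for it with the factor $1-f$, by splitting the expectation at a point that depends on $f$:
$$u=q+\eta-\frac f{|q|+2}.$$
Note that $|u-q|\le1/2$. Since $\varphi/\Psi\le|q|+2$ on $[u,q+\eta]$,
\begin{equation}
\E[\psi(Q(Z));\,Z>u]\le(1-f)\Psi(u)\le(1-f)e^f\Psi(q+\eta)\le\Psi(q+\eta). \label{408}
\end{equation}

For $Z\le u$, the monotonicity of $Q$ and (\ref{405}) give
$$Q(Z)\le a+wu-w\min(u-Z,1)+C_1\tau(1+q^2).$$
Moreover, writing $\log^+=\max(\log,0)$, we have
$$wu=wq+\tau-\frac{\tau f}{\eta(|q|+2)}\le wq+\tau+\tau\log(|q|+2)-\tau\log^+\frac f\eta.$$
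Thus, for $C_2$ large enough and $Z\le u$,
$$n-Q(Z)\ge\tau\log^+\frac{Lf}\eta+2\tau(q^2+4)+w\min(u-Z,1).$$
It follows that
\begin{align*}
\E[\psi(Q(Z));\,Z\le u]&\le e^{-q^2-4}\,\E\bigl[e^{-\min(u-Z,1)/(2\eta)};\,Z\le u\bigr]\\
&\le e^{-q^2-4}\bigl(\eta+e^{-1/(2\eta)}\bigr)\le3\eta e^{-q^2-4}\le\gamma.
\end{align*}
Together with (\ref{408}), this gives $R_x(y)\le\Psi(q+\eta)+\gamma$ for every $y$. By (\ref{407}) and (\ref{404}), $\Delta_x(n)<\eps$. Part (a) is proved.

{\it Choice of the level.} Let $x<r\le m$. The difference $H_r-H_{r-1}$ vanishes unless the chain is in the state $r-1$ at the moment $H_{r-1}$. By monotonicity, $\Prob_{r-1}\{H_r>k\}\le\Prob_j\{H_r>k\}$ for all $j<r$. Averaging over the normalized left Perron vector of $K_r$, we get $\Prob_{r-1}\{H_r>k\}\le\theta_1^k\le\rho^k$. Hence
\begin{equation}
\E_x(H_r-H_{r-1})^2\le\frac2{(1-\rho)^2}\le(9\tau)^2. \label{409}
\end{equation}
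So $\sigma_r\le\sigma_{r-1}+9\tau$, which implies $\eta_{r-1}\le6\eta_r$. The level in (b) is at most $m$, because $F(m)\ge1/2\ge\eta_m$. If it exceeds $x$, then $F(r-1)<\eta_{r-1}\le6\eta_r$. This proves (b).

{\it The worst initial state.} The lower bound in (\ref{403}) follows from (a) and (b). For the upper bound, take $n$ as above for the initial state $0$. For every $x\le m$, monotonicity gives $R_x\le R_0$, and (\ref{407}) holds. Hence $\Delta_x(n)<\eps$. The states $x\ge m$ are compared with $S$ in the same way. \hfill$\Box$

\begin{remark}
The term $q^2/\beta$ in the error is needed for every process. Indeed, $P$ has a nondecreasing eigenfunction of mean zero with eigenvalue $e^{-\beta T}$, and this function does not vanish at $0$. So $\Delta_0(nT)e^{\beta nT}$ is bounded away from zero, and $t_0(\eps)\ge(1+o(1))q^2/(2\beta)$ as $\eps\to0$.
\end{remark}

\begin{remark}
The proof uses only that $P$ is irreducible and TN. Thus Theorem 2 holds, with $T=1$, for every finite discrete-time chain with these two properties. An example is the Wright--Fisher chain $P_{ij}=\binom Sjp_i^j(1-p_i)^{S-j}$ with arbitrary $0<p_0\le\dots\le p_S<1$, which is in general not reversible.
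\end{remark}

\section{Birth-death process with constant intensities}

Let the intensities be positive constants. Then $\pi_k$ is proportional to $\lambda_0\cdots\lambda_{k-1}/(\mu_1\cdots\mu_k)$, and $\beta$ is the spectral gap. Put $h_k=F(k)/(\lambda_k\pi_k)$ and, for $x\le r\le m$,
\begin{equation}
a_r=\sum_{k=x}^{r-1}h_k,\qquad
\sigma_r^2=\sum_{k=x}^{r-1}\Bigl(\frac{2h_k}{F(k)}\sum_{j=0}^kF(j)h_j-h_k^2\Bigr). \label{501}
\end{equation}

\begin{theorem}
Let $X(t)$ be a finite BDP with constant positive intensities. Then all assertions of Theorem 2 hold with the quantities {\rm(\ref{501})} and any $\tau\ge1/\beta$.
\end{theorem}

{\bf Proof.} During the passage from $k$ to $k+1$, the mean time spent in a state $y\le k$ is $\pi_y/(\lambda_k\pi_k)$. So this passage has mean $h_k$ and second moment
$$\frac2{\lambda_k\pi_k}\sum_{y\le k}\pi_y\sum_{j=y}^kh_j=\frac{2h_k}{F(k)}\sum_{j\le k}F(j)h_j.$$
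Successive passages are independent. Hence (\ref{501}) gives the mean and variance of the hitting time of $r$ in continuous time.

Now regard the intensities as periodic with $T=2^{-i}$, and let $i\to\infty$. The variables $H_r$ decrease to this hitting time, and their first two moments converge. If (\ref{401}) holds for the limiting quantities, then for large $i$ it holds with $\tau+T$ and $2L$ in place of $\tau$ and $L$. So (\ref{402}) passes to the limit with a larger absolute constant. The same is true of the upper bound for all $x\le m$ in the proof of (c). Inequality (\ref{409}) also passes to the limit and gives (b). \hfill$\Box$

\section{Queueing models}

No constant in Theorem 2 depends on $S$, so the result extends to an unlimited waiting room. Let $X(t)$ be a nonexplosive BDP on $\{0,1,\dots\}$ whose intensities are $T$-periodic and have positive means. Suppose that $X(nT)$ has a stationary distribution $\pi$. Define $\alpha_k(t)$, $k\ge1$, as in (\ref{201}).

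\begin{theorem}
Let $X(t)$ be such a process, and let there exist positive weights $\{d_k\}$ for which $\inf_k\alpha_k(t)$ is integrable over the period and has mean $\beta_0>0$. Then parts {\rm(a)} and {\rm(b)} of Theorem 2, and their versions for $x\ge m$, hold with any $\tau\ge T+1/\beta_0$.
\end{theorem}

{\bf Proof.} Let $X^S$ be obtained by suppressing births in the state $S$. This can only increase $\alpha_S$, so the decay parameter of $X^S$ is at least $\beta_0$. Couple the processes so that $X^S\le X^{S+1}\le X$, and $X^S=X$ until $X$ first exceeds $S$.

The stationary distributions $\pi^S$ are stochastically smaller than $\pi$, hence tight. Each of their limit points is stationary for $X(nT)$, so $\pi^S\to\pi$. Consequently $\Delta_x^S(t)\to\Delta_x(t)$, and the smallest median of $\pi^S$ equals $m$ for large $S$.

The upward passage times of $X^S$ decrease to those of $X$. The downward ones increase to those of $X$, and by (\ref{409}) their $L_2$ norms are at most $9\tau(x-r)$. In both cases the first two moments converge. Thus (\ref{409}), and with it (b), holds for $X$.

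Finally, (\ref{401}) for $X$ implies the same condition for $X^S$, with $2L$ in place of $L$, when $S$ is large. Let $S\to\infty$ in (\ref{402}). For the lower bound, do this with $\eps'>\eps$ and then let $\eps'\downarrow\eps$. \hfill$\Box$

\begin{example}\rm
Consider the queue $M_t/M_t/1/S$, in which $\lambda_k(t)=\lambda(t)$ and $\mu_k(t)=\mu(t)$ are $T$-periodic with means $0<\bar\lambda<\bar\mu$. Put $v=\bar\mu-\bar\lambda$ and $\varrho=\bar\lambda/\bar\mu$. For all sufficiently large $x$, all $S\ge x$ and all $\eps\in(0,1)$,
\begin{equation}
t_x(\eps)=\frac xv+q\sqrt{\frac{(\bar\lambda+\bar\mu)x}{v^3}}-\frac{\log x}{2v\log(1/\varrho)}+O(1+q^2). \label{601}
\end{equation}
Here and below the implied constants depend only on the functions $\lambda,\mu$ and on $T$.

To verify (\ref{601}), first take $d_k=\varrho^{-k/2}$ in (\ref{201}). This gives $\beta\ge(\bar\mu^{1/2}-\bar\lambda^{1/2})^2$, so we may take $\tau=O(1)$.

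Next, the tails $u_y(t)=\sum_{j\ge y}\pi_j(t)$ solve
$$u_y'=\lambda(t)(u_{y-1}-u_y)+\mu(t)(u_{y+1}-u_y),\qquad u_0=1,\quad u_{S+1}=0.$$
The same differential equations are satisfied by constants and by $\varrho^yg(t)$, where
$$g(t)=\exp\int_0^t\bigl(\lambda(s)(\varrho^{-1}-1)+\mu(s)(\varrho-1)\bigr)\,ds$$
is periodic. The system is exponentially stable, and its matrix has nonnegative off-diagonal entries. So periodic solutions are ordered whenever their boundary values are. Hence
$$\frac{\varrho^yg(t)}{\max g}-\varrho^{S+1}\le u_y(t)\le\frac{\varrho^yg(t)}{\min g}.$$
Take $r=\lfloor\log x/(2\log(1/\varrho))\rfloor$. For large $x$ we have $m<r<x$, and both $\pi[r,S]$ and $\pi[r+1,S]$ are of exact order $x^{-1/2}$.

Let $U$ be the hitting time of $r$ in continuous time. Let $W(t)$ be the difference of independent Poisson processes with intensities $\lambda(t)$ and $\mu(t)$ that drive the queue. Then $r=x+W(U)-\ell$, where the number $\ell$ of lost customers is at most $\sup W$. This supremum has a geometric tail, since $\varrho^{-W(t)}/g(t)$ is a martingale.

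Further, $W(t)=M(t)-vt+O(1)$, where $M$ is the compensated process. Optional stopping gives $\E M(U)=0$ and $\E M(U)^2=(\bar\lambda+\bar\mu)\E U+O(1)$. Thus $vU-(x-r)-M(U)$ is bounded in $L_2$. So is $H_r-U$, by (\ref{409}), because at the first multiple of $T$ after $U$ the queue exceeds $r$ by at most a Poisson variable of mean $\bar\lambda T$. Therefore
$$a_r=\frac{x-r}v+O(1),\qquad \sigma_r=\sqrt{\frac{(\bar\lambda+\bar\mu)x}{v^3}}+O(1).$$
Condition (\ref{401}) holds with $L=O(1)$, and Theorem 2 gives (\ref{601}). The logarithmic term shows that the level $r$ cannot be replaced by the median.
\end{example}

\section{Birth-death process with absorption in zero}

Let now $\lambda_0(t)\equiv0$, and assume positive means only for the death intensities. The limiting regime is the point mass at zero. So $\Delta_x(t)=\Prob_x\{U>t\}$, where $U$ is the time of absorption.

\begin{theorem}
Let $X(t)$ be a finite BDP with absorption in zero and $T$-periodic intensities, and let all death intensities have positive means. For an initial state $x\ge1$, let $a$ and $\sigma^2$ be the mean and variance of $U$. Then, for all $\eps\in(0,1)$ and $q=\Phi^{-1}(1-\eps)$,
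\begin{equation}
|t_x(\eps)-a-\sigma q|\le C(T+1/\beta)(1+q^2). \label{701}
\end{equation}
\end{theorem}

{\bf Proof.} After the order of the states is reversed, $\lceil U/T\rceil$ is the passage time of Theorem 1, with $\theta_1=e^{-\beta T}<1$. Lemma 2 applies with $g\le1+1/(\beta T)$. Replacing $T\lceil U/T\rceil$ by $U$ changes the mean, the standard deviation and every quantile by at most $T$. \hfill$\Box$

\medskip
In the last two examples there are no births, the initial state is $S$, and $\Gamma$ is a sum of $S$ independent standard exponential variables. By continuity, adding sufficiently small positive birth intensities leads to the same conclusions for Theorem 2.

\begin{example}\rm
Let $T=2S$, and let all death intensities equal $\mu(t)$, where $\mu=1$ on $[0,S)$ and $\mu=2$ on $[S,2S)$. Then $\beta=3/2$ and $\Delta_S(t)=\Prob\{\Gamma>\int_0^t\mu(s)\,ds\}$. As $S\to\infty$, the ratio $(t_S(\eps)-S)/\sqrt S$ tends to $q$ for $q\le0$ and to $q/2$ for $q\ge0$. Hence no choice of $a$ and $\sigma$ gives (\ref{701}) without the term $T$. In particular, a bound with error $C(1+q^2)/\beta$ cannot hold for arbitrary time dependence.
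\end{example}

\begin{example}\rm
Let all death intensities equal 1, and add catastrophes, that is, jumps to zero, with intensity $1/S$. Then $\beta=1+1/S$ and $\Delta_S(t)=e^{-t/S}\Prob\{\Gamma>t\}$. Thus $t_S(\eps)/S\to\min(1,\log(1/\eps))$, which is not an affine function of $q$. So (\ref{701}) does not extend to birth-death-catastrophe processes, even homogeneous and monotone ones.
\end{example}

\begin{center}{\bf References}\end{center}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Aissen, M., Edrei, A., Schoenberg, I.~J., Whitney, A. 1951. On the generating functions of totally positive sequences. Proc. Natl. Acad. Sci. USA, 37, 303--307.

Assaf, D., Shaked, M., Shanthikumar, J.~G. 1985. First-passage times with $PF_r$ densities. J. Appl. Probab., 22, 185--196.

Basu, R., Hermon, J., Peres, Y. 2017. Characterization of cutoff for reversible Markov chains. Ann. Probab., 45, 1448--1487.

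Boucheron, S., Lugosi, G., Massart, P. 2013. Concentration Inequalities. Oxford: Oxford University Press.

Chen, G.-Y., Saloff-Coste, L. 2015. Computing cutoff times of birth and death chains. Electron. J. Probab., 20; arXiv:1502.00361.

Diaconis, P., Saloff-Coste, L. 2006. Separation cut-offs for birth and death chains. Ann. Appl. Probab., 16, 2098--2122.

Ding, J., Lubetzky, E., Peres, Y. 2010. Total variation cutoff in birth-and-death chains. Probab. Theory Related Fields, 146, 61--85.

Fill, J.~A. 2009. The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. J. Theoret. Probab., 22, 543--557.

Fill, J.~A., Kahn, J. 2013. Comparison inequalities and fastest-mixing Markov chains. Ann. Appl. Probab., 23, 1778--1816.

Karlin, S. 1964. Total positivity, absorption probabilities and applications. Trans. Amer. Math. Soc., 111, 33--107.

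Karlin, S., McGregor, J. 1959. Coincidence properties of birth and death processes. Pacific J. Math., 9, 1109--1140.

Keilson, J. 1971. Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes. J. Appl. Probab., 8, 391--398.

Koml\'os, J., Major, P., Tusn\'ady, G. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete, 32, 111--131.

Pedrotti, F., Salez, J. 2026. The local product condition implies cutoff. arXiv:2607.05345.

Pinkus, A. 2010. Totally Positive Matrices. Cambridge: Cambridge University Press.

Saulis, L., Statulevi\v cius, V.~A. 1991. Limit Theorems for Large Deviations. Dordrecht: Kluwer.

Schwarz, B. 1970. Totally positive differential systems. Pacific J. Math., 32, 203--229.

Teyssier, L. 2025. Every cutoff profile is possible. arXiv:2509.23069.

Yamazato, M. 1988. Characterization of the class of upward first passage time distributions of birth and death processes and related results. J. Math. Soc. Japan, 40, 477--499.

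Zeifman, A.~I., Korolev, V.~Yu. 2015. Two-sided bounds on the rate of convergence for continuous-time finite inhomogeneous Markov chains. Statist. Probab. Lett., 103, 30--36; arXiv:1411.2807.

Zeifman, A.~I., Leorato, S., Orsingher, E., Satin, Ya., Shilova, G. 2006. Some universal limits for nonhomogeneous birth and death processes. Queueing Syst., 52, 139--151.

\endgroup
\end{document}
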